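\documentclass{ifacconf}

\usepackage{amsmath,amssymb,bm}
\usepackage{natbib}

\newcommand{\rd}{\mathrm{d}}
\newcommand{\rqq}{\mathrm{q}}
\newcommand{\fd}{\mathrm{fd}}
\newcommand{\tp}{{\sf T}}

\begin{document}
\begin{frontmatter}

\title{
Small-Signal Stability Condition of Lossless Inverter-Integrated Power Systems:\\
A Short Proof and a Correction in the Degenerate Case
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the closed-form stability condition of Nishino, Onishi and Ishizaki, which concerns lossless power systems with a two-axis generator, a virtual synchronous generator, or a frequency droop inverter at every bus.
The proof completes the square in one potential function in two ways, and derives both directions from the decay of energy.
It treats any mixture of the three devices at once, with no inertia theorem and no computation of the Hessian or Jacobian of a generator.
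The condition is shown to be necessary and sufficient for asymptotic stability of the equilibrium set of the linearized model.
For the nonlinear model it is necessary, and it is sufficient when the uniform phase shift is the only null direction of the matrix in the condition.
A 2-bus example shows that sufficiency is false without this proviso, which is missing from the original statement.
\end{abstract}
\begin{keyword}
Power systems, Small-signal stability, Energy functions.
\end{keyword}

\end{frontmatter}

\section{Introduction}

As grid-forming inverters take over the role of synchronous generators, it becomes useful to know which device parameters decide whether an operating point is stable.
For lossless networks of two-axis generators and two basic types of inverters, \citet[Theorem~1]{NOI25} found that only the synchronous reactances matter, and they expressed the stability condition in the stationary power flow variables.

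This paper proves their result again from two elementary facts about the potential function of the system.
\begin{itemize}
\item[(i)] The potential is a strictly convex quadratic in the rectangular bus voltages. Minimizing over them solves the network equations and leaves a damped mechanical system.
\item[(ii)] It is also a strictly convex quadratic in the internal voltages. Minimizing over them turns every generator into an inverter, because reactances in series add.
\end{itemize}

The original proof, the only one known to us, builds Bregman storage functions, computes the Hessian of the two-axis model, and reduces it by Schur complements.
For necessity it factors the Jacobian, factors the voltage block of the Hessian, and applies the inertia theorem of \citet{OS62}; this part is written out only for systems of generators.
Here facts (i) and (ii) replace those matrix calculations, except for the one $2\times 2$ form that produces the closed-form expression.
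The inertia theorem is replaced by the remark that an attracting equilibrium must minimize a decreasing energy.

One correction is unavoidable.
The original theorem asserts that a nonstrict matrix inequality implies asymptotic stability of the nonlinear model, and this can fail when the matrix has an extra null direction.
We prove the equivalence without change for the linearized model, and necessity without change for the nonlinear model.
Nonlinear sufficiency is proved when there is no extra null direction, and a higher-order criterion settles the remaining case.

Several ingredients come from earlier work.
Up to affine terms, our potential is the one in \citep{NOI25}, and it descends from the structure-preserving energy functions of \citet{BH81} and \citet{TAV85}.
The factorization of the voltage block in \citep{NOI25} is an infinitesimal form of fact (i).
The minimizations are instances of Dirichlet's principle for electrical networks \citep{DS84}, and \citet{ZG26} also eliminate terminal voltages from a potential, for current-limited converters.
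Reductions of the two-axis model to simpler models appear in \citep{INC23} for passivity and in \citep{IKYS26} for static bifurcations.
The link between minima and stability under full damping is classical; see \citep{RHL77,AK06}.
For a different class of inverters, with voltage droop, \citet{Bacic26} prove an exact linear criterion by a homotopy argument, and point out that linearization is inconclusive in the singular case.

Section~\ref{sec:model} recalls the model.
Section~\ref{sec:main} states and proves the theorem.
Section~\ref{sec:example} treats the degenerate case, and Section~\ref{sec:conc} gives closing remarks.

\section{Power System Model}\label{sec:model}

The model is that of \citep{NOI25}.

\subsection{Transmission Network Model}

There are $N$ buses, joined by lossless lines of susceptance $b_{ij}=b_{ji}\geq 0$.
Put $B_{ij}=b_{ij}$ for $i\neq j$ and $B_{ii}=-\sum_{j\neq i}b_{ij}$.
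The voltage phasor $\bm{V}_i$ has phase $\theta_i$ and magnitude $V_i>0$.
We write $v_i:=(\theta_i,V_i)$ and $\theta_{ij}:=\theta_i-\theta_j$.
The powers injected into the network satisfy
\begin{equation}\label{eq:net}
\begin{aligned}
P_i&=\textstyle\sum_{j} B_{ij}V_iV_j\sin\theta_{ij},\\
Q_i&=-\textstyle\sum_{j} B_{ij}V_iV_j\cos\theta_{ij}.
\end{aligned}
\end{equation}
In particular, $\sum_i P_i=0$.

Every bus carries one of the three devices below.
A device has an angle $\delta_i$ and currents $I_{\rd i},I_{\rqq i}$, and it injects
\begin{equation}\label{eq:PQ}
P_i=V_{\rd i}I_{\rd i}+V_{\rqq i}I_{\rqq i},\quad
Q_i=V_{\rqq i}I_{\rd i}-V_{\rd i}I_{\rqq i},
\end{equation}
where
\[
V_{\rqq i}:=V_i\cos(\delta_i-\theta_i),\quad
V_{\rd i}:=V_i\sin(\delta_i-\theta_i).
\]

\subsection{Synchronous Generator Model}

A two-axis generator has the swing dynamics
\begin{equation}\label{eq:swing}
\dot\delta_i=\omega_0\omega_i,\quad
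M_i\dot\omega_i=-D_i\omega_i-P_i+P^\star_{\mathrm{m}i},
\end{equation}
and its internal voltages and currents obey
\begin{equation}\label{eq:gen}
\begin{aligned}
\tau_{\rd i}\dot E_{\rqq i}&=-E_{\rqq i}-(X_{\rd i}-X'_{\rd i})I_{\rd i}+V^\star_{\fd i},\\
\tau_{\rqq i}\dot E_{\rd i}&=-E_{\rd i}+(X_{\rqq i}-X'_{\rqq i})I_{\rqq i},\\
I_{\rd i}&=\frac{E_{\rqq i}-V_{\rqq i}}{X'_{\rd i}},\quad
I_{\rqq i}=\frac{V_{\rd i}-E_{\rd i}}{X'_{\rqq i}}.
\end{aligned}
\end{equation}
The inputs $P^\star_{\mathrm{m}i}$ and $V^\star_{\fd i}$ are constant.
All other parameters are positive, with $X'_{\rd i}<X_{\rd i}$ and $X'_{\rqq i}<X_{\rqq i}$.

\subsection{Grid-Forming Inverter Models}

Both inverter models have the currents
\begin{equation}\label{eq:inv}
I_{\rd i}=\frac{V^\star_{\fd i}-V_{\rqq i}}{X_{\rd i}},\quad
I_{\rqq i}=\frac{V_{\rd i}}{X_{\rqq i}}.
\end{equation}
The angle of a virtual synchronous generator (VSG) follows \eqref{eq:swing}.
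Under frequency droop control (FDC), it follows
\begin{equation}\label{eq:fdc}
D_i\dot\delta_i=\omega_0(P^\star_{\mathrm{m}i}-P_i).
\end{equation}

\subsection{Entire Power System Model}

Equations \eqref{eq:net}--\eqref{eq:fdc} form a differential-algebraic system.
Fix a stationary power flow $\varpi^\star=(\theta^\star,V^\star,P^\star,Q^\star)$, that is, a solution of \eqref{eq:net}.
The stability condition involves the angles
\begin{equation}\label{eq:phi}
\phi_i:=\arctan\frac{P_i^\star}{Q_i^\star+(V_i^\star)^2/X_{\rqq i}},
\end{equation}
so these denominators are assumed nonzero.
Set $\delta_i^\star=\theta_i^\star+\phi_i$, $\omega_i^\star=0$, and $P^\star_{\mathrm{m}i}=P_i^\star$.
By \eqref{eq:PQ}, the stationary currents are given by
\[
\begin{aligned}
V_i^\star I^\star_{\rd i}&=P_i^\star\sin\phi_i+Q_i^\star\cos\phi_i,\\
V_i^\star I^\star_{\rqq i}&=P_i^\star\cos\phi_i-Q_i^\star\sin\phi_i .
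\end{aligned}
\]
Set $V^\star_{\fd i}=V^\star_{\rqq i}+X_{\rd i}I^\star_{\rd i}$.
This choice and \eqref{eq:phi} say that the stationary currents satisfy \eqref{eq:inv} at \emph{every} bus.
With $E^\star_{\rqq i}=V^\star_{\rqq i}+X'_{\rd i}I^\star_{\rd i}$ and $E^\star_{\rd i}=V^\star_{\rd i}-X'_{\rqq i}I^\star_{\rqq i}$ at the generators, we have an equilibrium.
Adding one constant to all $\delta_i$ and $\theta_i$, which we call a phase shift, gives a line of equilibria.

\begin{defn}
The power flow $\varpi^\star$ is \textbf{small-signal stable} if this line is locally asymptotically stable for \eqref{eq:net}--\eqref{eq:fdc}.
It is \textbf{linearly semistable} if the set of all equilibria of the system linearized at $\varpi^\star$ is asymptotically stable for that system.
\end{defn}

The first notion is the definition in \citep{NOI25}.
The second is equivalent to the eigenvalue property used in the necessity proof there; see Remark~\ref{rem:eig}.

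\section{Main Result}\label{sec:main}

\subsection{Characterization of Small-Signal Stability}

In this subsection all variables take their stationary values, so that $V_{\rqq i}=V_i\cos\phi_i$ and $V_{\rd i}=V_i\sin\phi_i$.
Define
\[
\begin{gathered}
\gamma_i:=Q_i+\frac{V_{\rqq i}^2}{X_{\rqq i}}+\frac{V_{\rd i}^2}{X_{\rd i}},\quad
\alpha_i:=\frac{V_{\rqq i}^2}{X_{\rd i}}+\frac{V_{\rd i}^2}{X_{\rqq i}},\\
\kappa_i:=\Bigl(\frac{1}{X_{\rqq i}}-\frac{1}{X_{\rd i}}\Bigr)V_{\rd i}V_{\rqq i}.
\end{gathered}
\]
For $\gamma_i\neq0$, let $\varGamma_i:={\sf diag}(0,g_i)$ with
\begin{equation}\label{eq:g}
g_i:=\frac{1}{V_i^2\gamma_i}
\Bigl(\frac{V_i^4}{X_{\rd i}X_{\rqq i}}-P_i^2+\alpha_iQ_i-2\kappa_iP_i\Bigr).
\end{equation}
Let $L\in\mathbb{R}^{2N\times 2N}$ have the blocks
\[
\begin{aligned}
L_{ii}&:=\sum_{j\neq i}B_{ij}
\begin{bmatrix}V_iV_j\cos\theta_{ij}&V_j\sin\theta_{ij}\\ V_j\sin\theta_{ij}&1\end{bmatrix},\\
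L_{ij}&:=B_{ij}
\begin{bmatrix}-V_iV_j\cos\theta_{ij}&V_i\sin\theta_{ij}\\ -V_j\sin\theta_{ij}&-\cos\theta_{ij}\end{bmatrix},
\quad i\neq j.
\end{aligned}
\]
The condition of \citet{NOI25} is
\begin{equation}\label{eq:cond}
\gamma_i>0\ \text{ for all } i,\qquad
S:={\sf diag}(\varGamma_i)+L\succeq0 .
\end{equation}
The phase shift $(1,0,\dots,1,0)$ is always a null vector of $S$.

\begin{thm}\label{thm:main}
For the model in Section~\ref{sec:model}, with any mixture of the three devices, the following hold.
\begin{itemize}
\item[(a)] $\varpi^\star$ is linearly semistable if and only if \eqref{eq:cond} holds.
\item[(b)] If $\varpi^\star$ is small-signal stable, then \eqref{eq:cond} holds.
\item[(c)] If \eqref{eq:cond} holds and $\dim\ker S=1$, then $\varpi^\star$ is small-signal stable.
\end{itemize}
\end{thm}

Section~\ref{sec:example} shows that (c) is false without the assumption on $\ker S$.
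The only result quoted in the proof is the Barbashin--Krasovskii theorem \citep[Corollary~4.1]{Khalil02}.
It states that an equilibrium of a smooth autonomous differential equation is asymptotically stable if, on a neighborhood, there is a smooth function $\mathcal{E}$ with a strict minimum at the equilibrium, with $\dot{\mathcal{E}}\leq0$, and with $\dot{\mathcal{E}}\equiv0$ along no other solution.

\subsection{Proof of Sufficiency}

\subsubsection{Potential Function}
Let $z:=(\delta,E)$, where $E$ stacks the internal voltages of the generators.
Define
\[
U_0:=\frac12\sum_{i<j}b_{ij}|\bm{V}_i-\bm{V}_j|^2,\quad
\bar U_i:=\frac{(V^\star_{\fd i}-V_{\rqq i})^2}{2X_{\rd i}}+\frac{V_{\rd i}^2}{2X_{\rqq i}} .
\]
At an inverter, put $U_i:=\bar U_i$.
At a generator, split each reactance in two and put
\[
\begin{aligned}
U_i:={}&\frac{(V^\star_{\fd i}-E_{\rqq i})^2}{2(X_{\rd i}-X'_{\rd i})}
+\frac{(E_{\rqq i}-V_{\rqq i})^2}{2X'_{\rd i}}\\
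&+\frac{E_{\rd i}^2}{2(X_{\rqq i}-X'_{\rqq i})}
+\frac{(E_{\rd i}-V_{\rd i})^2}{2X'_{\rqq i}} .
\end{aligned}
\]
The potential is
\[
U(z,v):=U_0+\textstyle\sum_i(U_i-P_i^\star\delta_i),
\]
and $\bar U(\delta,v)$ denotes the same sum with $\bar U_i$ in place of $U_i$.

For every device, the gradient of $U_i$ in $(V_{\rqq i},V_{\rd i})$ is $(-I_{\rd i},I_{\rqq i})$.
By the chain rule, the device powers \eqref{eq:PQ} are
\[
P_i=\frac{\partial U_i}{\partial\delta_i}=-\frac{\partial U_i}{\partial\theta_i},\quad
Q_i=-V_i\frac{\partial U_i}{\partial V_i}.
\]
The network powers \eqref{eq:net} are $\partial U_0/\partial\theta_i$ and $V_i\,\partial U_0/\partial V_i$, and one more differentiation gives $\nabla_v^2U_0(v^\star)=L$.
Hence the whole system reads
\begin{equation}\label{eq:dae}
\mathcal{M}\ddot z+\mathcal{D}\dot z+\nabla_zU=0,\quad \nabla_vU=0 .
\end{equation}
Here $\mathcal{D}\succ0$ is diagonal, with entries $D_i/\omega_0$, $\tau_{\rd i}/(X_{\rd i}-X'_{\rd i})$, and $\tau_{\rqq i}/(X_{\rqq i}-X'_{\rqq i})$ at $\delta_i$, $E_{\rqq i}$, and $E_{\rd i}$.
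The diagonal matrix $\mathcal{M}$ has the entry $M_i/\omega_0$ at the angle of each generator or VSG, and zeros elsewhere.

\subsubsection{Completing the Square in Two Ways}
Let $y\in\mathbb{R}^{2N}$ stack the real and imaginary parts of the $\bm{V}_i$.
Since $V_i>0$, the map $v\mapsto y$ is a local change of coordinates.
For fixed $z$, the pair $(V_{\rqq i},V_{\rd i})$ is an orthogonal transform of $y_i$, and $U_0$ is a nonnegative quadratic form in $y$.
So $U$ is a strictly convex quadratic in $y$; call its minimum $W(z)$.

For fixed $(\delta,v)$, $U$ is a strictly convex quadratic in $E$.
Its minimum is $\bar U$, by the series rule
\[
\min_{e}\Bigl\{\frac{(s-e)^2}{X-X'}+\frac{(e-s')^2}{X'}\Bigr\}=\frac{(s-s')^2}{X}.
\]
Denoting the two minimizers by $\hat y(z)$ and $\hat E(\delta,v)$, we obtain
\begin{equation}\label{eq:key}
W(z)+\tfrac12\|y-\hat y\|_{C}^2=U=\bar U(\delta,v)+\tfrac12\|E-\hat E\|_{C'}^2 ,
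\end{equation}
where $\|u\|_C^2:=u^\tp Cu$, the matrices $C=C(\delta)$ and $C'$ are positive definite, and all functions are real analytic.

By the left equality, $\nabla_vU=0$ means $y=\hat y(z)$, and then $\nabla_zU=\nabla W$.
Thus the bus variables are smooth functions of $z$, compatible with phase shifts, and \eqref{eq:dae} reduces to
\begin{equation}\label{eq:ode}
\mathcal{M}\ddot z+\mathcal{D}\dot z+\nabla W(z)=0 .
\end{equation}
This is an ordinary differential equation in $z$ and the $\omega_i$.

Let $K:=\nabla^2W(z^\star)$, and let $H(\Delta\delta,\Delta v)$ be the Hessian form of $\bar U$ at $(\delta^\star,v^\star)$, where $\Delta$ denotes deviation from the equilibrium.
There $\nabla U=0$, so both $y-\hat y$ and $E-\hat E$ vanish.
If $\xi$ and $\eta$ are their linear parts, the second-order terms of \eqref{eq:key} give
\begin{equation}\label{eq:key2}
\Delta z^\tp K\Delta z+\|\xi\|_C^2=H(\Delta\delta,\Delta v)+\|\eta\|_{C'}^2 .
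\end{equation}
Both $(\Delta z,\xi)$ and $(\Delta\delta,\Delta v,\eta)$ are invertible linear transforms of $(\Delta z,\Delta v)$.
Therefore
\begin{equation}\label{eq:KH}
K\succeq0\iff H\succeq0,\qquad \dim\ker K=\dim\ker H .
\end{equation}
The left side of \eqref{eq:key2} also shows that the linearization of \eqref{eq:dae} reduces to \eqref{eq:ode} with $W$ replaced by $W_2:=\frac12\Delta z^\tp K\Delta z$.

\subsubsection{Closed Form}
We have $H=\Delta v^\tp L\Delta v+\sum_ih_i$, where $h_i$ is the Hessian form of $\bar U_i$.
Drop the index and the stars, and put $a:=\Delta\delta-\Delta\theta$ and $r:=\Delta V/V$.
To second order,
\[
\begin{aligned}
\Delta V_{\rqq}&=(V_{\rqq}r-V_{\rd}a)-\tfrac12V_{\rqq}a^2-V_{\rd}ar,\\
\Delta V_{\rd}&=(V_{\rd}r+V_{\rqq}a)-\tfrac12V_{\rd}a^2+V_{\rqq}ar .
\end{aligned}
\]
The stationary currents satisfy \eqref{eq:inv}, so the gradient of $\bar U_i$ in $(V_{\rqq},V_{\rd})$ is $(-I_{\rd},I_{\rqq})$.
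Using \eqref{eq:PQ}, we get
\begin{equation}\label{eq:h}
\begin{aligned}
h&=\frac{(V_{\rqq}r-V_{\rd}a)^2}{X_{\rd}}+\frac{(V_{\rd}r+V_{\rqq}a)^2}{X_{\rqq}}+Qa^2+2Par\\
&=\gamma a^2+2(P+\kappa)ar+\alpha r^2 .
\end{aligned}
\end{equation}
The sum of the two fractions is a form in $(a,r)$ with determinant $(\gamma-Q)\alpha-\kappa^2=V^4/(X_{\rd}X_{\rqq})$.
Hence the determinant $\gamma\alpha-(P+\kappa)^2$ of $h$ is the bracket in \eqref{eq:g}.
For $\gamma\neq0$, this gives $h=\gamma\zeta^2+g\,(\Delta V)^2$ with $\zeta:=a+(P+\kappa)r/\gamma$.
So, if no $\gamma_i$ vanishes,
\begin{equation}\label{eq:HS}
H=\textstyle\sum_i\gamma_i\zeta_i^2+\Delta v^\tp S\Delta v
\end{equation}
in the linear coordinates $(\zeta,\Delta v)$.

\subsubsection{Decay of Energy}
We treat the two models together.
For the nonlinear one, let $F:=W$ and let $\mathcal{Z}$ be the line of phase shifts of $z$.
For the linearized one, let $F:=W_2$ and $\mathcal{Z}:=\ker K$.
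In both cases $F$ has Hessian $K$ at $z^\star$ and is invariant under translation by $\mathcal{Z}$; for $W$, this follows from $\sum_iP_i^\star=0$.
We take $z$ modulo $\mathcal{Z}$, so that the equilibrium set in question becomes a point.
The energy
\[
\mathcal{E}:=\tfrac12\dot z^\tp\mathcal{M}\dot z+F(z)
=\tfrac{\omega_0}{2}\textstyle\sum_i M_i\omega_i^2+F(z),
\]
with the sum over generators and VSGs, satisfies
\begin{equation}\label{eq:decay}
\dot{\mathcal{E}}=-\dot z^\tp\mathcal{D}\dot z\leq0 .
\end{equation}

Assume \eqref{eq:cond}, and in the nonlinear case also $\dim\ker S=1$.
By \eqref{eq:HS} and \eqref{eq:KH}, we have $K\succeq0$ and $\ker K=\mathcal{Z}$.
Modulo $\mathcal{Z}$, the point $z^\star$ is thus a strict local minimum and an isolated critical point of $F$, and $\mathcal{E}$ has a strict local minimum at the equilibrium.
A nearby solution with $\dot{\mathcal{E}}\equiv0$ has $\dot z\equiv0$, hence $\nabla F(z)=0$, so it is the equilibrium.
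The Barbashin--Krasovskii theorem now gives (c) and the ``if'' part of (a).

\subsection{Proof of Necessity}\label{sec:nec}

Suppose that the equilibrium set is asymptotically stable in either model.
Start at any $z$ near $z^\star$ with all $\omega_i=0$.
The solution converges to the equilibrium modulo $\mathcal{Z}$, so \eqref{eq:decay} gives
\begin{equation}\label{eq:min}
F(z)=\mathcal{E}(0)\geq\lim_{t\to\infty}\mathcal{E}(t)=F(z^\star).
\end{equation}
Thus $z^\star$ is a local minimum of $F$.
Hence $K\succeq0$, and $H\succeq0$ by \eqref{eq:KH}.

By \eqref{eq:h}, the $(\delta_i,\delta_i)$ entry of $H$ is $\gamma_i$, and the $(\delta_i,V_i)$ entry is $(P_i+\kappa_i)/V_i$.
So $\gamma_i\geq0$, and $\gamma_i=0$ would force $P_i+\kappa_i=0$.
This is impossible, since the definitions and \eqref{eq:phi} give, without indices,
\[
\begin{aligned}
\gamma V_{\rqq}+(P+\kappa)V_{\rd}
&=(Q+V^2/X_{\rqq})V_{\rqq}+PV_{\rd}\\
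&=(Q+V^2/X_{\rqq})\,V/\cos\phi\neq0 .
\end{aligned}
\]
Therefore every $\gamma_i$ is positive, and \eqref{eq:HS} gives $S\succeq0$.
This proves (b) and the rest of (a). \hfill$\Box$

\begin{rem}\label{rem:eig}
Linear semistability means that the nonzero eigenvalues of the linearized system have negative real parts and that the zero eigenvalue is semisimple.
The second property always holds.
Indeed, a Jordan chain would give a solution $\Delta z=p+tu$ with $u\neq0$.
Then $Ku=0$ and $\mathcal{D}u+Kp=0$, so $u^\tp\mathcal{D}u=0$, a contradiction.
Thus (a) also says that \eqref{eq:cond} holds exactly when all nonzero eigenvalues have negative real parts.
\end{rem}

\section{Numerical Example}\label{sec:example}

This section shows that \eqref{eq:cond} alone does not imply small-signal stability.
All values are exact.

\subsection{Parameter Settings}

Take two buses with $b_{12}=1$, each with an FDC inverter having $X_{\rd i}=X_{\rqq i}=1$ and $D_i=D$.
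Consider the power flow
\[
\begin{gathered}
V_1^\star=V_2^\star=1,\quad \theta_{12}^\star=\arctan\tfrac34,\\
P_1^\star=-P_2^\star=0.6,\quad Q_1^\star=Q_2^\star=0.2 .
\end{gathered}
\]
Then $\phi_1=-\phi_2=\arctan\frac12$ and $V^\star_{\fd i}=3/\sqrt5$.

\subsection{Results}

We find $\gamma_i=1.2$, $g_i=0.7$, and
\[
\begin{aligned}
\Delta v^\tp S\Delta v={}&\tfrac45\bigl\{\Delta\theta_{12}+\tfrac34(\Delta V_1+\Delta V_2)\bigr\}^2\\
&+\tfrac54(\Delta V_1-\Delta V_2)^2 .
\end{aligned}
\]
So \eqref{eq:cond} holds, with $\dim\ker S=2$.

The circuit consists of two sources of magnitude $3/\sqrt5$ joined by three unit reactances in series.
With $\psi:=\delta_1-\delta_2$, we therefore have $P_1=-P_2=0.6\sin\psi$ and
\[
\dot\psi=\frac{1.2\,\omega_0}{D}(1-\sin\psi).
\]
The equilibrium is $\psi^\star=\arctan\frac34+2\arctan\frac12=\pi/2$.
Every solution starting slightly above $\pi/2$ moves away from it, so this power flow is not small-signal stable.

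\begin{rem}
Whatever $\ker S$ is, $\varpi^\star$ is small-signal stable if and only if $z^\star$ is a strict local minimum of $W$ modulo phase shifts; compare \citep{AK06} for gradient flows.
For ``only if,'' equality in \eqref{eq:min} forces $\dot z\equiv0$, hence $z=z^\star$ modulo $\mathcal{Z}$.
For ``if,'' use the {\L}ojasiewicz inequality, recalled in the same reference: since $W$ is real analytic, $|W(z)-W(z^\star)|^\rho\leq c\|\nabla W(z)\|$ near $z^\star$ for some $c>0$ and $\rho\in(0,1)$.
A strict local minimum is therefore an isolated critical point, and the argument after \eqref{eq:decay} applies.
Theorem~\ref{thm:main} does not depend on this remark.
\end{rem}

\section{Conclusion}\label{sec:conc}

For lossless networks of two-axis generators, VSGs, and FDC inverters, the stability condition of \citet{NOI25} follows from the identity \eqref{eq:key}, the $2\times2$ form \eqref{eq:h}, and the decay of energy.
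The identity also explains why only synchronous reactances appear: the transient reactances cancel in the series rule, while inertia, damping, and time constants never enter the potential.
The condition is exact for linear semistability.
For the nonlinear model it is necessary, and it is sufficient when $\dim\ker S=1$.
Line losses and constant power loads lie outside both the original theorem and this proof.

\end{document}
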